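# The Price of a Potential: on Counting Measurements for the Restricted Diagonal Deviation Property

Claude

*Autonomous unpublished manuscript*

## Abstract

The *restricted diagonal deviation property* (RDDP) guarantees that Orthogonal Matching Pursuit (OMP) finds a sparse zero of a non-linear operator without a false selection. We ask how many linear measurements an operator needs in order to have this property on every support of size $k$. The answer depends on the structure of the operator. In dimension $n\ge k^3$ polynomial in $k$, it is $\Theta(k^2)$ for gradients, $\Theta(k^{3/2})$ for monotone operators and $\Theta(k\log k)$ for continuous operators. Thus no loss function improves on the order of least squares, while operators without a potential do, by a power of $k$. We also show that this gain is impossible with a differentiable non-linearity or with a Gaussian matrix.

## 1. Introduction

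Dupé (2015) extends OMP to the search for sparse zeros of Hilbert operators. The analysis rests on the RDDP, which says that on a given support the increments of the operator are close, in the inf-norm, to those of a diagonal operator. That paper lists the construction of examples satisfying such conditions among the open questions. In sparse recovery the useful examples are built on few measurements, so we ask how few are possible.

In the linear setting, conditions of this type cost of order $k^2$ measurements. This holds for the coherence conditions of Tropp (2004), by the bound of Welch (1974). It holds for the more flexible verifiable condition of Juditsky & Nemirovski (2011). Recently Chen et al. (2026, Lemma 16) proved that their $\ell_\infty$ restricted isometry property with constant $\epsilon$ requires $k^2/(144\epsilon^2)$ rows when $n\ge k^3/\epsilon^2$. In contrast, $\ell_1$ minimization needs only of order $k\log(n/k)$ rows (Foucart & Rauhut, 2013). To our knowledge, the place of non-linear operators between these two orders has not been studied.

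**Main results** We determine the cost of the RDDP for three classes of operators (Theorem 2). The quadratic barrier extends from matrices to all gradients, convex or not. It disappears for general Lipschitz operators, which reach the order of $\ell_1$ minimization. Monotone operators lie strictly in between, with the exponent $3/2$. The lower bounds allow the unbounded, pair-dependent diagonal of the original definition. The constructions use the identity as diagonal.

**Motivations** OMP was already available for gradients of convex functions (Zhang, 2011), so one may wonder whether general operators bring anything new. For the RDDP they do. The result also settles the case of M-estimators with a continuous score, an application proposed by Dupé (2015): their operators are gradients, so they cannot have the RDDP with $o(k^2)$ measurements.

**Outline of the paper** Section 2 states the problem and the main theorem, which is proved in Section 3. Section 4 extends the quadratic lower bound to two other situations. Section 5 discusses the scope of the results and their links with earlier work.

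**Notations** We work in $\mathbb R^n$ with its canonical basis $\{\varphi_i\}_{i\in[n]}$ and Euclidean norm $\|\cdot\|$. For a real $s\geq 0$, $\Sigma_s$ is the set of vectors with at most $s$ non-zero entries, and $\Sigma_s^+$ is its non-negative part. We write $x_{|S}$ for the restriction of $x$ to $S$ and $1_S$ for the indicator vector of $S$. The norm $\|x\|_{[K]}$ is the Euclidean norm of the $K$ entries of $x$ of largest modulus. Logarithms are natural, and $\max\emptyset=0$.

## 2. Operators built on few measurements

We first recall the property of Dupé (2015).

**Definition 1** (Restricted Diagonal Deviation Property). *An operator $\mathbf F$ has the RDDP on $S$ with constant $\alpha$ if, for all $x,x'$ supported in $S$, some diagonal matrix $\mathbf D_{xx'}$ with diagonal entries of modulus at least $1$ satisfies*
$$\|\mathbf F(x)-\mathbf F(x')-\mathbf D_{xx'}(x-x')\|_\infty\le\alpha\|x-x'\|_\infty .$$
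*We say that $\mathbf F$ has the $(k,\alpha)$-RDDP if this holds for every $S$ with $|S|\le k$.*

Throughout, $0<\alpha<1/2$, which is the range where the RDDP gives consistency. If $|\operatorname{supp}x\cup\operatorname{supp}x'|\le k$, the $(k,\alpha)$-RDDP implies
$$|\mathbf F_j(x)-\mathbf F_j(x')|\le\alpha\|x-x'\|_\infty\quad\text{whenever }x_j=x'_j,\tag{1}$$
$$|\mathbf F_j(x)-\mathbf F_j(x')|\ge|x_j-x_j'|-\alpha\|x-x'\|_\infty\quad\text{for all }j.\tag{2}$$

Let $\mathbf A\in\mathbb R^{m\times n}$ and let $y=\mathbf A\hat x$ with $\hat x\in\Sigma_k$. Given a continuous map $\psi:\mathbb R^m\to\mathbb R^m$, put
$$\mathbf F(x)=\mathbf A^\top\psi(\mathbf Ax),\qquad \mathbf T(x)=\mathbf A^\top\psi(\mathbf Ax-y)=\mathbf F(x-\hat x).\tag{3}$$
Least squares corresponds to $\psi=\mathbf I$, and a loss $f$ to $\psi=\nabla f$. The operator $\mathbf T$ has the RDDP on $\operatorname{supp}\hat x$ for every $\hat x\in\Sigma_k$ exactly when $\mathbf F$ has the $(k,\alpha)$-RDDP.

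Let $m_{\rm cont}$ be the least $m$ for which some pair $(\mathbf A,\psi)$ gives $\mathbf F$ the $(k,\alpha)$-RDDP. Define $m_{\rm mon}$ in the same way with $\psi$ also monotone, that is $\langle\psi(r)-\psi(r'),r-r'\rangle\ge0$. Define $m_{\rm grad}$ with $\psi$ the gradient of a $C^1$ function.

**Theorem 2.** *There are constants $c_\alpha,C_\alpha>0$ such that, for all $k\ge2$ and $n\ge k^3$, with $\nu=\log n/\log k$,*

(C1) $\ c_\alpha\, k\log n\le m_{\rm cont}\le C_\alpha\, k\log n$,

(C2) $\ c_\alpha\, k^{3/2}\le m_{\rm mon}\le C_\alpha\,\nu\, k^{3/2}$,

(C3) $\ c_\alpha\, k^{2}\le m_{\rm grad}\le C_\alpha\,\nu^2 k^{2}$.

*The upper bounds hold with $\mathbf D_{xx'}=\mathbf I$ and $\psi(0)=0$. The map $\psi$ can be taken Lipschitz in (C1), firmly non-expansive in (C2), and equal to $\mathbf I$ in (C3).*

Here firmly non-expansive means $\langle\psi(r)-\psi(r'),r-r'\rangle\ge\|\psi(r)-\psi(r')\|^2$.

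**Consequence for OMP** The algorithm starts from $x=0$ and $S=\emptyset$. While $\mathbf T(x)\neq0$, it adds to $S$ an index maximizing $|\mathbf T_j(x)|$, then solves $\mathbf T(x)_{|S}=0$ with $x$ supported in $S$.

For our operators, the argument of Dupé (2015, Theorem 5) applies as follows. Let $S\subseteq\mathcal O=\operatorname{supp}\hat x$. The map $x\mapsto(x-\mathbf T(x))_{|S}$ is an inf-norm contraction of $\mathbb R^S$, so the subproblem has a unique solution $x$. If $x\ne\hat x$, then
$$\|\mathbf T(x)_{|\mathcal O}\|_\infty\ge(1-\alpha)\|x-\hat x\|_\infty>\alpha\|x-\hat x\|_\infty\ge\|\mathbf T(x)_{|\mathcal O^c}\|_\infty .$$
Hence every $\hat x\in\Sigma_k$ is recovered in exactly $|\mathcal O|$ steps.

## 3. Measurement results

We construct the operators of (C1) and (C2) together, then treat the three cases in turn. From now on $k\ge2$, $n\ge k^3$, and $C$ denotes absolute constants.

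### 3.1. Construction of the operators

**Theorem 3.** *There are a matrix $\mathbf A$ with at most $C\alpha^{-2}k\log(en/k)$ rows and a Lipschitz map $\psi$ with $\psi(0)=0$ such that*
$$\|\mathbf F(x)-\mathbf F(x')-(x-x')\|_\infty\le\alpha\|x-x'\|_\infty\qquad\text{for all }x,x'\in\Sigma_k.\tag{4}$$
*With at most $C\alpha^{-3}k^{3/2}\log n/\log k$ rows, $\psi$ can also be taken firmly non-expansive.*

The matrix is a stack of hashing matrices, as in expander-based recovery (Berinde et al., 2008), with geometrically decreasing sparsity levels, as in Gilbert et al. (2012). In each bucket we take a maximum, an idea used by Silwal et al. (2025) to embed non-negative sparse vectors. The additional step is to split the resulting error into a part with a small Lipschitz constant and a much sparser part with a bounded one. We need three lemmas.

To a family of maps $h_1,\dots,h_d:[n]\to[q]$ we attach the collision operator
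$$(\mathbf Mx)_j=\frac1d\sum_{b=1}^d\max\{|x_i| : i\ne j,\ h_b(i)=h_b(j)\}.$$
Each coordinate of $\mathbf M$ is sublinear and depends only on $|x|$. Put $\ell(u)=u\log(en/u)$, which is increasing on $(0,n]$. The first lemma counts collisions between sets.

**Lemma 4.** *For all $q,d\geq1$ there is a family such that, for all sets $U,I\subseteq[n]$ of sizes $u,v\ge1$ and all $\lambda\ge1$,*
$$\sum_{j\in U}(\mathbf M1_I)_j\le\frac{2e^\lambda uv}{q}+\frac{4(\ell(u)+\ell(v))}{\lambda d}.\tag{5}$$

*Proof.* Draw all values $h_b(j)$ independently and uniformly. Fix $U$ and $I$, and take the $\lambda\geq1$ that minimizes the right side of (5). List first $I\setminus U$, then $U\cap I$, then $U\setminus I$. Let $X$ count the pairs $(j,b)$ with $j\in U$ such that $h_b(j)=h_b(i)$ for some $i\in I$ listed before $j$.

Suppose that $j\in U$ collides under $h_b$ with some $i\in I\setminus\{j\}$, but that $(j,b)$ is not counted. Then $j$ is the first element of $I$ in its bucket, $i\in U\cap I$, and $(i,b)$ is counted. There is at most one such $j$ per bucket. So the left side of (5) is at most $2X/d$.

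Each of the $ud$ pairs is counted with conditional probability at most $v/q$, given the earlier values. Hence $\mathbb E e^{\lambda X}\le\exp(e^\lambda uvd/q)$. By Markov's inequality, (5) fails with probability at most $e^{-2\ell(u)-2\ell(v)}$. Since $\binom nu\le e^{\ell(u)}$ and $\ell(u)\ge u$, the total failure probability is at most $\sum_{u,v\ge1}e^{-u-v}<1$. □

The second lemma extracts the two properties that we use. Set $\Lambda=2^{14}$.

**Lemma 5.** *Let $1\le s\le k$ and $0<\varepsilon<1$. There is a family with $qd\le C\varepsilon^{-2}s\log(en/s)$ such that*

(H1) *if $|I|\le s$, at most $s/\Lambda$ indices $j$ satisfy $(\mathbf M1_I)_j>\varepsilon$.*

*There is also a family with $qd\le C\varepsilon^{-3}k\sqrt s\,\log n/\log(es)$ that satisfies (H1) and*

(H2) $\ \|\mathbf Mx\|_{[2k]}\le\varepsilon\|x\|$ *for all $x\in\Sigma_{2s}$.*

*Proof.* We use the family of Lemma 4. If (H1) fails for $I$, let $U$ consist of $u=\lfloor s/\Lambda\rfloor+1$ offending indices. Then $\ell(u)\le u\log(e\Lambda n/s)$ and $\ell(|I|)\le\Lambda u\log(en/s)$. So (5) with $\lambda=1$ gives
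$$\varepsilon<2es/q+C\log(en/s)/d .$$
Therefore (H1) holds as soon as $q\ge C_0s/\varepsilon$ and $d\ge C_0\log(en/s)/\varepsilon$, for an absolute constant $C_0$. This proves the first claim.

For the second, put $\sigma=\lfloor2s\rfloor$, $N=\log(en)$ and
$$q=\Big\lceil\frac{C_1\sqrt{ks}}{\varepsilon}\Big\rceil,\qquad d=\Big\lceil\frac{C_1\sqrt k\,N}{\varepsilon^2\log(e\sigma)}\Big\rceil .$$
As $\log(e\sigma)\le Ck^{1/4}$, (H1) holds when $C_1$ is large, and $qd$ has the announced size.

Let $1\le|I|=v\le\sigma$ and take $\lambda=1+\frac14\log(\sigma/v)$. Then
$$\lambda v^{1/4}\ge\lambda\big(1+\tfrac14\log v\big)\ge\tfrac14\log(e\sigma).$$
The entries of $\mathbf M1_I$ lie in $[0,1]$. Applying (5) to the $u$ largest ones shows that the $u$-th largest is at most
$$\frac{2e\,\sigma^{1/4}v^{3/4}}q+\frac{16Nv^{1/4}}{d\log(e\sigma)}+\min\Big(1,\frac{4Nv}{ud}\Big).$$
Since $\sum_{u\ge1}\min(1,w/u)^2\le2w$ for $w>0$, we get
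$$\|\mathbf M1_I\|_{[2k]}\le C\Big(\frac{\sqrt k\,\sigma^{1/4}}q\,v^{3/4}+\frac{\sqrt k\,N}{d\log(e\sigma)}\,v^{1/4}+\sqrt{\frac Nd}\,v^{1/2}\Big).\tag{6}$$

Now let $x\in\Sigma_{2s}$ have moduli $\xi_1\ge\dots\ge\xi_\sigma\ge\xi_{\sigma+1}=0$. Write $|x|=\sum_{v\le\sigma}(\xi_v-\xi_{v+1})1_{I_v}$ with $|I_v|=v$. For $0<\theta\le1$,
$$\sum_v(\xi_v-\xi_{v+1})v^\theta\le\sum_v\xi_vv^{\theta-1}\le\|x\|\Big(\sum_{v\le\sigma}v^{2\theta-2}\Big)^{1/2}.$$
For $\theta=\frac34,\frac14,\frac12$, the last factor is at most $\sqrt2\sigma^{1/4}$, $\sqrt3$ and $\sqrt{\log(e\sigma)}$ respectively. Sublinearity and (6) give
$$\|\mathbf Mx\|_{[2k]}\le C\Big(\frac{\sqrt{k\sigma}}q+\frac{\sqrt k\,N}{d\log(e\sigma)}+\sqrt{\frac{N\log(e\sigma)}d}\Big)\|x\|\le\frac{C\varepsilon}{\sqrt{C_1}}\|x\| .$$
This is (H2) when $C_1$ is large. □

The last lemma describes one round of the construction. Let $\mathbf B\in\mathbb R^{qd\times n}$ have entry $1/d$ in row $(b,r)$ and column $j$ if $h_b(j)=r$, and $0$ otherwise. For $x\in\Sigma_s^+$, let $g(x)_{b,r}=\max\{x_i:h_b(i)=r\}$.

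**Lemma 6.** *Assume (H1). Then $\mathbf B^\top g(x)=x+\mathbf E(x)+\mathbf R(x)$ on $\Sigma_s^+$, where $\mathbf R(x)\in\Sigma_{s/\Lambda}^+$, $\mathbf E$ is $2\varepsilon$-Lipschitz and $\mathbf R$ is $2$-Lipschitz for $\|\cdot\|_\infty$. If (H2) also holds, the same Lipschitz bounds hold for $\|\cdot\|_{[2k]}$.*

*Proof.* We have $(\mathbf B^\top g(x))_j=x_j+\frac1d\sum_bw_{bj}(x)$, where
$$w_{bj}(x)=\big(\max\{x_i:i\ne j,\ h_b(i)=h_b(j)\}-x_j\big)_+ .$$
With $p=\lfloor\varepsilon d\rfloor$, separate the $p$ largest terms from the others:
$$\mathbf E_j(x)=\frac1d\max_{|P|=p}\sum_{b\in P}w_{bj}(x),\qquad\mathbf R_j(x)=\frac1d\min_{|P|=d-p}\sum_{b\in P}w_{bj}(x).$$
If $\mathbf R_j(x)>0$, more than $\varepsilon d$ of the $w_{bj}(x)$ are positive, so $(\mathbf M1_{\operatorname{supp}x})_j>\varepsilon$. By (H1), $\mathbf R(x)\in\Sigma^+_{s/\Lambda}$.

Let $\delta=x-x'$ with $x,x'\in\Sigma_s^+$. Then
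$$|w_{bj}(x)-w_{bj}(x')|\le|\delta_j|+\max\{|\delta_i|:i\neq j,\ h_b(i)=h_b(j)\}.$$
It follows that
$$|\mathbf E_j(x)-\mathbf E_j(x')|\le\min\big(2\varepsilon\|\delta\|_\infty,\ \varepsilon|\delta_j|+(\mathbf M\delta)_j\big),$$
$$|\mathbf R_j(x)-\mathbf R_j(x')|\le|\delta_j|+(\mathbf M\delta)_j\le 2\|\delta\|_\infty .$$
All the claims follow, because $\delta\in\Sigma_{2s}$ and $\|\delta\|_{[2k]}=\|\delta\|$. □

*Proof of Theorem 3.* Let $s_l=k\Lambda^{-l}$ and $\varepsilon_l=\alpha4^{-l}/8$ for $0\le l\le l_*$, where $l_*$ is the last index with $s_l\ge1$. Lemmas 5 and 6 provide $\mathbf B_l,g_l,\mathbf E_l,\mathbf R_l$. Let $\mathbf A$ be the stack of the $\mathbf B_l$. With the first families of Lemma 5, its number of rows is at most
$$C\alpha^{-2}k\sum_l(16/\Lambda)^l\log(en\Lambda^l/k)\le C\alpha^{-2}k\log(en/k).$$
For the second families, we use $\log(ek)\le(1+l\log\Lambda)\log(es_l)$ and obtain at most
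$$C\alpha^{-3}k^{3/2}\frac{\log n}{\log k}\sum_l(64/\sqrt\Lambda)^l(1+l\log\Lambda)\le C\alpha^{-3}k^{3/2}\frac{\log n}{\log k}.$$

**Telescoping.** For $x\in\Sigma_k^+$, put $x^0=x$ and $x^{l+1}=\mathbf R_l(x^l)$. Then $x^l\in\Sigma^+_{s_l}$ and $x^{l_*+1}=0$. Let $G_+(x)$ be the stack of the vectors $(-1)^lg_l(x^l)$. We get
$$\mathbf A^\top G_+(x)=\sum_l(-1)^l\big(x^l+x^{l+1}+\mathbf E_l(x^l)\big)=x+\sum_l(-1)^l\mathbf E_l(x^l).$$
The last sum is Lipschitz in $x$, with constant at most $\sum_l2\varepsilon_l2^l\le\alpha/2$.

For $x\in\Sigma_k$ with positive and negative parts $x_\pm$, let $G(x)=G_+(x_+)-G_+(x_-)$. Then $G$ is Lipschitz, $G(0)=0$, and $\mathbf A^\top G-\mathbf I$ is $\alpha$-Lipschitz on $\Sigma_k$ for $\|\cdot\|_\infty$. With the second families, it is also $\alpha$-Lipschitz for $\|\cdot\|_{[2k]}$.

**Factorization through $\mathbf A$.** Let $z\in\Sigma_{2k}\cap\ker\mathbf A$, and let $x$ be the sign vector of the $k$ entries of $z$ of largest modulus. Then
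$$0=\langle\mathbf A^\top G(x),z\rangle\ge\langle x,z\rangle-\alpha\|z\|_1\ge(\tfrac12-\alpha)\|z\|_1,$$
so $z=0$. By compactness, $\mathbf A$ is bounded below on $\Sigma_{2k}$. Hence $\psi(\mathbf Ax)=G(x)$ defines a Lipschitz map on $\mathbf A\Sigma_k$, and (4) holds. Kirszbraun's theorem says that a Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^m$ extends to $\mathbb R^m$ with the same Euclidean constant. This proves the first claim.

**Monotonicity.** With the second families, there is $\eta>0$ such that, for $x,x'\in\Sigma_k$,
$$\langle G(x)-G(x'),\mathbf A(x-x')\rangle\ge(1-\alpha)\|x-x'\|^2\ge\eta\|G(x)-G(x')\|^2 .$$
Thus $2\eta\psi-\mathbf I$ is non-expansive on $\mathbf A\Sigma_k$. Following Minty (1962), we apply Kirszbraun's theorem to this map instead. This extends $\psi$ so that $\eta\psi$ is firmly non-expansive on $\mathbb R^m$. Finally, replace $\mathbf A$ by $\mathbf A/\sqrt\eta$ and $\psi$ by $r\mapsto\sqrt\eta\,\psi(\sqrt\eta\,r)$. This leaves $\mathbf F$ unchanged and makes $\psi$ firmly non-expansive. □

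### 3.2. Continuous case

In the rest of Section 3, $\mathbf F$ is any operator of the form (3) with the $(k,\alpha)$-RDDP. Its values lie in $V=\operatorname{range}\mathbf A^\top$, which has dimension at most $m$. It is monotone, or a gradient, whenever $\psi$ is.

**Proposition 7.** *With $s=\lfloor k/2\rfloor$, we have $m\ge s\log(n/(4s))/\log9$.*

*Proof.* Let $|S|\le k$. By (2), the continuous map $x\mapsto(\mathbf F(x)-\mathbf F(0))_{|S}$ of $\mathbb R^S$ multiplies inf-distances by at least $1-\alpha$. Its range is therefore closed. It is also open, by invariance of domain, so the map is onto.

Given $z\in\ker\mathbf A$, choose $x\in\mathbb R^S$ so that $c=\mathbf F(x)-\mathbf F(0)$ equals $\operatorname{sign}z$ on $S$. Then $\|x\|_\infty\le1/(1-\alpha)$. From (1) and $\langle c,z\rangle=0$ we get
$$\|z_{|S}\|_1\le\frac\alpha{1-\alpha}\|z_{|S^c}\|_1 .$$
This is the null space property, so every vector of $\Sigma_{k}$ minimizes the $\ell_1$ norm given its measurements. By Foucart & Rauhut (2013, Theorem 10.11), a matrix for which this holds on $\Sigma_{2s}$ has at least $s\log(n/(4s))/\log9$ rows. □

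Since $n/(4s)\ge n^{1/3}$, Proposition 7 and Theorem 3 give (C1).

### 3.3. Gradient case

The two remaining lower bounds use the following standard form of the Welch argument.

**Lemma 8.** *Let $W\subseteq[n]$. Suppose that for each $i\in W$ some $c\in V$ has $c_i\ne0$ and $\sum_{j\in W\setminus\{i\}}c_j^2\le Bc_i^2$. Then $m\ge|W|/(1+B)$.*

*Proof.* Let $\mathbf P$ be the orthogonal projector of $\mathbb R^W$ onto $\{c_{|W}:c\in V\}$. Then $\mathbf P_{ii}=\|\mathbf P\varphi_i\|^2\ge c_i^2/\|c_{|W}\|^2\geq 1/(1+B)$, and $\operatorname{tr}\mathbf P\le m$. □

**Theorem 9.** *If $\mathbf F$ is the gradient of a $C^1$ function $f$, then $m\ge(k-1)^2/3$.*

*Proof.* Fix $i$ and put $c=\mathbf F(\varphi_i)-\mathbf F(0)$. By (2), $|c_i|\ge1-\alpha>\alpha$. Let $v\in\Sigma_{k-1}$ have $v_i=0$ and $\|v\|_\infty\le1$. For $\varepsilon>0$, (1) gives
$$f(\varphi_i+\varepsilon v)-f(\varphi_i)-f(\varepsilon v)+f(0)=\int_0^1\big(\mathbf F_i(t\varphi_i+\varepsilon v)-\mathbf F_i(t\varphi_i)\big)dt\le\alpha\varepsilon .$$
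Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields $\langle c,v\rangle\le\alpha$. So the $k-1$ largest $|c_j|$ with $j\ne i$ sum to at most $\alpha$, and the others are at most $\alpha/(k-1)$. Lemma 8 applies with $W=[n]$ and $B=1+n/(k-1)^2$. □

For a prime $p$ and an integer $0<r<p$, DeVore (2007) constructs a $p^2\times p^{r+1}$ matrix with unit columns whose pairwise inner products lie in $[0,r/p]$. Take $r=\lceil\nu\rceil$ and a prime $p$ between $kr/\alpha$ and $4kr/\alpha$, and keep $n$ columns. Then $\mathbf F=\mathbf A^\top\mathbf A$ has the $(k,\alpha)$-RDDP with $\mathbf D_{xx'}=\mathbf I$. Together with Theorem 9, this gives (C3).

### 3.4. Monotone case

The next theorem, with Theorem 3, gives (C2) and completes the proof of Theorem 2.

**Theorem 10.** *If $\mathbf F$ is monotone, then $m\ge k^{3/2}/4000$.*

The exponent comes from two estimates on the same vector of $V$. Averaging gives it an off-diagonal $\ell_1$ norm of order $n/k$. Monotonicity bounds nearly all its entries by order $k^{-1/2}$. Lemma 8 then applies with $B$ of order $nk^{-3/2}$. Some extra care is needed because $\mathbf D_{xx'}$ has no upper bound.

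For $t\ne0$, define the difference quotient
$$\Delta^i(z,t)=\frac{\mathbf F(z+t\varphi_i)-\mathbf F(z)}t\in V .$$
If $|\operatorname{supp}z\cup\{i\}|\le k$, then (1) and (2) give $|\Delta^i_j|\le\alpha$ for $j\ne i$ and $|\Delta_i^i|\ge1-\alpha$. For monotone $\mathbf F$, it follows that $\Delta^i_i\ge1/2$.

The first lemma averages derivatives, a classical way of linearizing Lipschitz maps (Lindenstrauss, 1964). It does not use monotonicity.

**Lemma 11.** *Let $U\neq\emptyset$ and $|\operatorname{supp}z\cup U|\le k$, and let $(t_i)_{i\in U}$ have a common modulus $\tau>0$. For $i\in U$, let $c^i$ be the mean of $\Delta^i(\cdot,t_i)$ over the box*
$$Z_i=\Big\{z+\sum_{j\in U\setminus\{i\}}\xi_jt_j\varphi_j:0\le\xi_j\le1\Big\}.$$
*Then $|\Delta_i^i(z',t_i)-\Delta_i^i(z,t_i)|\le2\alpha$ for all $z'\in Z_i$. Moreover, some $i\in U$ satisfies $\sum_{j\ne i}|c^i_j|\le\alpha n/|U|$.*

*Proof.* The first claim follows by applying (1) twice. For the second, fix $j\in[n]$ and consider $H(\xi)=\mathbf F_j(z+\sum_{i\in U}\xi_it_i\varphi_i)$ on $[0,1]^U$. If $j\in U$, freeze $\xi_j$. By (1), $H$ is $\alpha\tau$-Lipschitz for the inf-norm in the remaining variables. By Rademacher's theorem, $\sum_{i\in U\setminus\{j\}}|\partial_iH|\le\alpha\tau$ almost everywhere.

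For $i\neq j$, the integral of $\partial_iH$ over the cube is $t_ic^i_j$. Hence $\sum_{i\in U\setminus\{j\}}|c_j^i|\le\alpha$. Sum over $j$ and take the best $i$. □

The second lemma bounds the number of large entries of a difference quotient, on a set where the diagonal is under control.

**Lemma 12.** *Let $\mathbf F$ be monotone, let $k',u\ge1$ be integers with $k'+u\le k$, and let $D\ge2$. Assume that $W\subseteq[n]$ has the following property:*

(∗) *for every $z'\in\Sigma_{k'}$, every $U\subseteq W$ of size $u$, and all non-zero $(t_j)_{j\in U}$ of equal modulus, some $j\in U$ has $\Delta^j_j(z',t_j)\le D-\alpha$.*

*Let $|\operatorname{supp}z\cup\{i\}|\le k'$ and $\Delta=\Delta^i(z,t)$. Then fewer than $2u$ indices $j\in W\setminus\{i\}$ satisfy $|\Delta_j|>3\sqrt{D\Delta_i/u}$.*

*Proof.* Suppose that $2u$ indices do. Put
$$z'=z+t\varphi_i,\qquad\tau=\sqrt{\Delta_i/(uD)},\qquad t_j=-t\tau\operatorname{sign}\Delta_j .$$
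Note that $\tau\le\Delta_i$, since $uD\Delta_i\ge1$. By (∗), among these indices there is a set $U$ of size $u$ on which $0\le\Delta_j^j(z',t_j)\le D-\alpha$. Let
$$v=-\tau\sum_{j\in U}\operatorname{sign}(\Delta_j)\varphi_j,\qquad w=\frac{\mathbf F(z'+tv)-\mathbf F(z')}t .$$
By (1), $|w_i|\le\alpha\tau$. For $j\in U$, passing through the point $z'+t_j\varphi_j$ gives $|w_j|\le(D-\alpha)\tau+\alpha\tau=D\tau$. Monotonicity at the points $z'+tv$ and $z$ now yields
$$0\le\langle\Delta+w,\varphi_i+v\rangle<\Delta_i-3u\tau\sqrt{D\Delta_i/u}+\alpha\tau+uD\tau^2=\alpha\tau-\Delta_i<0,$$
a contradiction. □

*Proof of Theorem 10.* We may assume $k\ge8$. For $l\ge1$, put
$$u_l=\lfloor k/2^l\rfloor,\qquad k_l=u_1+\dots+u_l\le k,\qquad D_l=2^{6l-7}.$$
Let $L$ be the first index with $D_L\ge k$. Then $2^L<2^{13/6}k^{1/6}\le k$. Hence $u_l\ge1$ and $u_l\ge k/2^{l+1}$ for $l\le L$.

For $l\le L$, let $E_l$ be the set of indices $i$ for which there are $t\ne0$ and a box $Z$ such that:

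- every $z\in Z$ satisfies $|\operatorname{supp}z\cup\{i\}|\le k_l$ and $\Delta_i^i(z,t)\ge D_l$;
- the mean $c\in V$ of $\Delta^i(\cdot,t)$ over $Z$ satisfies $\sum_{j\ne i}|c_j|\le\alpha n/u_l$.

Since $D_1=1/2$, Lemma 11 with $z=0$ shows that $E_1$ meets every set of size $u_1$. Hence $|E_1|\ge n/2$. Let $l\le L$ be the largest index with $|E_l|\ge n/2^l$. There are two cases.

**Case 1:** $l=L$. Take $W=E_L$, so that $|W|\ge n/k\ge k^2$. The vector $c$ attached to $i\in W$ has $c_i\ge k$ and $|c_j|\le1$ for $j\ne i$. Lemma 8 with $B=|W|/k^2$ gives $m\ge k^2/2$.

**Case 2:** $l<L$. Take $W=E_l\setminus E_{l+1}$, so that $|W|\ge n/2^{l+1}$. Put $u=u_{l+1}$ and $D=2D_{l+1}=128D_l$.

Property (∗) holds with $k'=k_l$. Indeed, if it failed for some $U\subseteq W$, then Lemma 11 and the inequality $D-3\alpha\ge D_{l+1}$ would put an element of $U$ in $E_{l+1}$.

Fix $i\in W$, with its $t$, $Z$ and $c$. Lemma 12 shows that, for every $z\in Z$,
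$$\sum_{j\in W\setminus\{i\}}c_j\Delta^i_j(z,t)\le3\sqrt{\frac{D\Delta^i_i(z,t)}u}\cdot\frac{\alpha n}{u_l}+2u\alpha^2 .$$
Average over $Z$. Jensen's inequality, together with $D\le128c_i$, $u_l\ge u$ and $\alpha<1/2$, gives
$$\sum_{j\in W\setminus\{i\}}c_j^2\le\frac{17\,c_i\,n}{u^{3/2}}+\frac u2 .$$
As $c_i\ge D_l\ge1/2$, Lemma 8 applies with $B=17n/(D_lu^{3/2})+2u$. Finally $k/2^{l+2}\le u\le k/2^{l+1}$, so
$$\frac1m\le2^{l+1}\Big(\frac{3u}n+\frac{17}{D_lu^{3/2}}\Big)\le\frac{3k}n+\frac{17\cdot2^{11-7l/2}}{k^{3/2}}\le\frac{4000}{k^{3/2}}.\qquad\square$$

## 4. Extensions

The construction of Theorem 3 uses a non-smooth map and a specially structured matrix. The two results below explain these choices. Neither assumes a potential or monotonicity.

### 4.1. Differentiable non-linearities

**Proposition 13.** *If $\mathbf F$ has the $(k,\alpha)$-RDDP and $\psi$ is differentiable at $0$, then $m\ge(k-1)^2/3$.*

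*Proof.* The Jacobian $\mathbf J=\mathbf F'(0)$ has rank at most $m$. By (1) and (2), $|\mathbf J_{ii}|\ge1-\alpha$, and the moduli of any $k-1$ off-diagonal entries of a row sum to at most $\alpha$. Apply Lemma 8 to the row space of $\mathbf J$, as in Theorem 9. □

### 4.2. Gaussian matrices

**Proposition 14.** *Let $\mathbf A$ have independent standard Gaussian entries, with $m<k^2/16$. With probability tending to one as $k\to\infty$, no continuous $\psi$, even one chosen after $\mathbf A$, gives $\mathbf F$ the $(k,\alpha)$-RDDP.*

*Proof.* Extra rows can be ignored by $\psi$, so we may take $m$ to be the largest integer below $k^2/16$. Let $a_j$ be the columns of $\mathbf A$. Symmetrization and the contraction principle give
$$\mathbb E\sup_{\|w\|=1}\Big|\sum_{j>k}\big(|\langle a_j,w\rangle|-\sqrt{2/\pi}\big)\Big|\le4\sqrt{nm}=o(n).$$
So, with probability tending to one, $\sum_{j>k}|\langle a_j,w\rangle|\ge n\|w\|/2$ for all $w$. With probability tending to one, we also have $\|a_i\|\le2\sqrt m$ for all $i\le k$.

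Suppose that the RDDP holds. Lemma 11 with $z=0$ and $U=[k]$ gives $i\le k$ and $c=\mathbf A^\top w$ with $\sum_{j\ne i}|c_j|\le\alpha n/k$. Hence $\|w\|\le1/k$ and $|c_i|\le2\sqrt m/k<1/2$. But $\Delta^i_i$ is continuous with modulus at least $1-\alpha$ on the connected box $Z_i$. It therefore has constant sign there, and $|c_i|\geq 1-\alpha>1/2$. □

## 5. Discussion

### 5.1. The restricted diagonal deviation property and consistency

Our lower bounds concern the RDDP, which is only a sufficient condition for the success of OMP. For convex losses, the distance between the two can now be measured.

**Proposition 15.** *If $\ell_1$ minimization uniquely recovers every vector of $\Sigma_k$ from its image by $\mathbf A$, there is a convex polynomial $f$ such that OMP with $\psi=\nabla f$ recovers every vector of $\Sigma_k$ without a false selection.*

*Proof.* By Juditsky & Nemirovski (2011, Theorem 1), there is $\gamma\in[0,1)$ with the following property. For each of the $N$ non-zero vectors $z\in\Sigma_k\cap\{0,\pm1\}^n$, some $\mathbf A^\top w_z$ equals $z$ on $\operatorname{supp}z$ and has entries of modulus at most $\gamma$ elsewhere. Let $f(r)=\sum_z\langle w_z,r\rangle^p$ with $p$ even.

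Let $x\in\Sigma_k$ with $\|x\|_1=1$, and put $\theta_z=\langle w_z,\mathbf Ax\rangle\in[-1,1]$. Up to a positive factor, $\mathbf F(x)$ is the average of the vectors $\operatorname{sign}(\theta_z)\mathbf A^\top w_z$ with weights proportional to $|\theta_z|^{p-1}$. Since $\theta_{\operatorname{sign}x}=1$, the entries of this average outside $\operatorname{supp}x$ have modulus at most $1-(1-\gamma)/N$.

Choose $i$ with $|x_i|\ge1/k$. Any of the averaged vectors whose $i$-th entry is not $\operatorname{sign}x_i$ has $|\theta_z|\le1-(1-\gamma)/k$. So the $i$-th entry of the average has modulus at least $1-2N(1-(1-\gamma)/k)^{p-1}$.

For large $p$, by homogeneity, every largest entry of $\mathbf F(x)$ thus lies in $\operatorname{supp}x$, for all non-zero $x\in\Sigma_k$. The subproblems are solvable because $f(\mathbf Ax)\ge\|x\|_1^p$ on $\Sigma_k$. Applying this to the error $x-\hat x$ at each step proves the claim. □

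With a convex loss, consistency therefore costs $O(k\log n)$ measurements, whereas certifying it through the RDDP costs at least of order $k^2$. Neither this loss nor the maps of Theorem 3 are proposed as fast decoders. In particular, our definition of $\psi(\mathbf Ax)$ goes through $x$ itself.

### 5.2. Links with (Juditsky & Nemirovski, 2011)

In our notation, that paper studies the one-point inequality $\|\mathbf F(x)-x\|_\infty\le\alpha\|x\|_\infty$ on $\Sigma_k$. With an arbitrary $\psi$ and some $\alpha<1/2$, it characterizes the success of $\ell_1$ minimization. With a linear $\psi$, it is their verifiable condition, which is limited to $k=O(\sqrt m)$ unless $\mathbf A$ is nearly square.

The RDDP with $\mathbf D_{xx'}=\mathbf I$ is the two-point version of this inequality, and it lies between their two conditions. Our results separate it from both. Theorem 3 shows that it can hold far beyond the linear limit. Proposition 14 shows that it fails for Gaussian matrices on which $\ell_1$ minimization succeeds.

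## 6. Conclusion

For $n\geq k^3$ polynomial in $k$, the RDDP on all supports of size $k$ costs $\Theta(k\log k)$ measurements for continuous operators, $\Theta(k^{3/2})$ for monotone operators and $\Theta(k^2)$ for gradients. For super-polynomial $n$, the first order remains sharp, while our other two bounds leave gaps of $\log n/\log k$ and its square. Closing these gaps remains open, as does finding an explicit, quickly computable monotone $\psi$ with $O(k^{3/2})$ measurements.
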